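\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of the Optimal Rate for\\ Networked Information Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the networked learning model of Kearns, Roth, and Ryu, each agent regresses a label on a few features and on the predictions of its parents. Bateni, Hadizadeh, Hajiaghayi, JafariRaviz, and Taherijam determined the worst-case excess error at the end of a path of $D$ agents on which every feature is seen at least once in every $M$ steps. It is $\Theta(\min\{1,M^2/D\})$, both for least squares and for logistic classification.

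We give a short, self-contained proof of this theorem, with better constants. The main simplification is in the lower bound. We use a new instance in which the second agent already predicts the label well. Monotonicity of the error then keeps every later prediction at a large angle from every feature, and a single Gram--Schmidt step bounds the progress of each agent. The upper bound follows by telescoping the reciprocal of the error. Both bounds pass to classification through Pinsker's inequality and Stein's identity.
\end{abstract}

\section{Introduction}

A learner that reports only its prediction discards most of what it has seen. A long chain of such learners can make up for this, provided that every feature is revisited often. How long must the chain be before its last member competes with a learner that holds all the data?

Kearns, Roth, and Ryu \cite{KRR26} posed this question for agents on a directed acyclic graph. An agent observes some of the features $x_1,\dots,x_d$ together with its parents' predictions, and outputs the least-squares fit of a label $Y$. Its excess error is measured against the least-squares fit $f^\star$ on all features. A path is $M$-covered if no feature is missed by $M$ agents in a row. They bounded the excess error at depth $D$ on such a path by $O(M/\sqrt D)$. The same bound for logistic classification appears in \cite{BHH26a}.

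Bateni, Hadizadeh, Hajiaghayi, JafariRaviz, and Taherijam \cite{BHH26b} then showed that the true rate in both settings is $\Theta(\min\{1,M^2/D\})$. The hard part of their theorem is the lower bound, which follows a three-dimensional trajectory through a moving orthonormal frame. We show that on a different instance the trajectory does not have to be followed.

\subsection{Our Contributions}

We reprove both directions of the optimal rate, for both losses, without importing any lemma from the papers above. Table~\ref{tab:bounds} compares the constants. The paper \cite{BHH26b} also analyzes the cyclic example of \cite{KRR26} and convergence under a fixed distribution. The optimal rate does not depend on those results, and we do not revisit them.

\begin{table}[t]
\centering
\small
\caption{The constant multiplying $M^2/D$ for $D\ge M^2$. Here $K=A^\star M_X$, and $\kappa_2>0$ is the loss comparison constant of \cite{BHH26b}.}
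\label{tab:bounds}
\medskip
\begin{tabular}{llcc}
\toprule
\textbf{Setting} & \textbf{Result} & \cite{BHH26b} & \textbf{This work}\\
\midrule
Regression & Upper bound & $48K^2$ & $K^2$\\
 & Lower bound & $1/(1280\pi^2)$ for $M\ge8$ & $1/200$ for $M\ge4$\\
\midrule
Classification & Upper bound & $\max\{4\log2,\,6K^2\}$ & $K^2$\\
 & Lower bound & $\kappa_2/(1280\pi^2)$ for $M\ge8$ & $1/3200$ for $M\ge4$\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Regression}

Let $f_t$ be the prediction of the $t$-th agent on the path, and let $E_t=\MSE(f_t)-\MSE(f^\star)$. The next two theorems imply Theorems~1 and~3 of \cite{BHH26b}.

\begin{restatable}[Regression upper bound]{theorem}{regUpper}
\label{thm:upper}
Suppose $f^\star=\sum_\ell w_\ell x_\ell$ with $\sum_\ell|w_\ell|\le A^\star$, and $\E[x_\ell^2]\le M_X^2$ for all $\ell$. On every $M$-covered path of depth $D$, in any DAG,
\[
  E_D\le (A^\star M_X)^2\min\{1,M^2/D\}.
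\]
\end{restatable}

\begin{proof}[Proof Sketch]
The block argument of \cite{KRR26} shows that $M$ consecutive agents reduce an excess error $E$ by $\Omega(E^2/M)$. So they increase $1/E$ by $\Omega(1/M)$, and there are $\lfloor D/M\rfloor$ disjoint blocks.
\end{proof}

Taking reciprocals is a standard device in optimization. It replaces the pigeonhole argument, the suffix lemma, and the induction on depth in \cite[Section~3]{BHH26b}. Our main contribution is the proof of the matching bound.

\begin{restatable}[Regression lower bound]{theorem}{regLower}
\label{thm:lower}
Let $M\ge4$ and $D\ge M^2$. There is an $M$-covered path of depth $D$, with one feature per agent, on which
\[
  E_D\ge\frac{M^2}{200D}.
\]
The features are centered and jointly Gaussian with second moments at most $2$. The label has variance $1$ and is the difference of two features, so the global predictor is exact with coefficient $\ell_1$ norm $2$.
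\end{restatable}

\begin{proof}[Proof Sketch]
An agent that receives $f_t$ and sees a feature $x$ lowers the error by
\begin{equation}
  \label{eq:ratio}
  \frac{\E[(Y-f_t)\,x]^2}{\operatorname{dist}(x,\spn\{f_t\})^2}.
\end{equation}
We hide a noisy copy $Y+\rho W$ of the label in the difference of the first two features. The second agent recovers it, so all later predictions are within $\rho$ of $Y$. Every feature is far from the line through $Y$, so the denominator is at least a constant. Consecutive features differ by $O(1/M)$ multiples of $Y$ and $\rho W$, which makes the numerator $O(\rho^4/M^2)$. An error of about $\rho^2$ therefore lasts for $\Omega(M^2/\rho^2)$ steps.
\end{proof}

Three ingredients come from \cite[Section~5]{BHH26b}: features with a large common component, a slow drift from each feature to the next, and the scale $\rho^2=\Theta(M^2/D)$. In the instance used there, the prediction can be almost parallel to the next feature. The denominator of \eqref{eq:ratio} is then small, and one has to show that the numerator is small in proportion. This takes a trigonometric formula for the second agent's error, the moving frame, two lower bounds on a coordinate in that frame, and a separate estimate of the numerator. Starting close to the label rules out a small denominator, and these steps are no longer needed.

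The error never increases along a path, so the case $D=M^2$ also settles all smaller depths.

\begin{corollary}[Depths up to $M^2$]
\label{cor:constant}
For $M\ge4$, the instance of Theorem~\ref{thm:lower} with $D=M^2$ has $E_t\ge1/200$ for all $1\le t\le M^2$.
\end{corollary}

\subsubsection{Classification}

In the protocol of \cite{BHH26a}, the label is binary, and each agent forwards the linear logit that minimizes the binary cross-entropy (BCE) loss $\cL$. Write $z_t$ for the logit of the $t$-th agent, $z_\star$ for the best logit on all features, and $\sigma$ for the sigmoid.

\begin{restatable}[Classification upper bound]{theorem}{clsUpper}
\label{thm:cls-upper}
Suppose the BCE minimizers are attained, $z_\star=\sum_\ell w_\ell x_\ell$ with $\sum_\ell|w_\ell|\le A^\star$, and $\E[x_\ell^2]\le M_X^2$ for all $\ell$. On every $M$-covered path of depth $D$, in any DAG,
\[
  \cL(z_D)-\cL(z_\star)\le (A^\star M_X)^2\min\{1,M^2/D\}.
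\]
\end{restatable}

\begin{restatable}[Classification lower bound]{theorem}{clsLower}
\label{thm:cls-lower}
Let $M\ge4$ and $D\ge M^2$. Take the features and path of Theorem~\ref{thm:lower}, call its real-valued label $G$, and draw $Y\in\{0,1\}$ with $\Pr(Y=1\mid x)=\sigma(G)$. Then $z_\star=G$, and for all $1\le t\le D$,
\[
  \cL(z_t)-\cL(G)\ge\frac{M^2}{3200D}.
\]
\end{restatable}

Again $D=M^2$ gives a constant bound at every depth up to $M^2$. As in \cite{BHH26b,Pal26}, we use that on Gaussian features the logits are multiples of the least-squares predictions. We obtain this fact and the comparison of the two losses from one identity. This avoids the upper bound on the multiplier and the truncation argument of \cite[Section~6]{BHH26b}.

\subsection{Additional Related Work}

\paragraph{Other lower bounds in this model.}
Pal \cite{Pal26} proves an $\Omega(1/\sqrt p)$ bound after $p<M$ passes through the cyclic example of \cite{KRR26}, for a class of convex losses. In later work, the authors of \cite{BHH26b} give three features on which every path with one feature per agent has error $\Omega(1/D)$ \cite{BHH26c}. That argument also uses a large common component, and it also bounds the progress per agent after an initial phase. It does not produce the factor $M^2$.

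\paragraph{Greedy approximation and coordinate descent.}
Recursions of the form $a_n-a_{n+1}\ge ca_n^2$ are the usual route to a $1/n$ rate for greedy approximation \cite{DT96} and cyclic block coordinate descent \cite{BT13}. One is used in \cite{BHH26c} for a greedy choice of features. Our proof of Theorem~\ref{thm:upper} follows the pattern of \cite{BT13}.

\paragraph{Generalized linear models with Gaussian features.}
The proportionality between such models and least squares goes back to Brillinger \cite{Bri82}. The derivation from Stein's identity that we use for one agent is that of Erdogdu, Bayati, and Dicker \cite{EBD16}.

\section{Preliminaries}

All random variables have finite second moments. We treat them as vectors, with $\ip UV=\E[UV]$ and $\norm U^2=\E[U^2]$.

\subsection{Model and Regression Protocol}

Let $H=\spn\{x_1,\dots,x_d\}$. Agents act in a topological order of a DAG. The \emph{input space} of an agent is the span of the features it sees and the outputs of its parents. The agent outputs the minimizer of $\MSE(f)=\norm{Y-f}^2$ over this space, which is the orthogonal projection of $Y$. By induction, every input space lies in $H$. The global predictor $f^\star$ is the projection of $Y$ onto $H$.

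\begin{definition}[\cite{KRR26}]
A path $A_1\to\dots\to A_D$ is \emph{$M$-covered} if, for each $0\le t\le D-M$, every feature is seen by at least one of $A_{t+1},\dots,A_{t+M}$.
\end{definition}

On a path, let $V_t$ and $f_t$ be the input space and the output of $A_t$. Put $f_0=0$, so that $f_{t-1}\in V_t$ for all $t\ge1$. Agents may also have parents off the path. The \emph{residual} is $r_t=f^\star-f_t$.

\subsection{Regression Facts}

\begin{lemma}
\label{lem:facts}
Along any path,
\begin{align}
  r_t&\perp V_t &&(t\ge1), \label{eq:orth}\\
  E_t&=\norm{r_t}^2=\ip{r_t}{f^\star} &&(t\ge0), \label{eq:error}\\
  E_{t-1}-E_t&=\norm{r_t-r_{t-1}}^2 &&(t\ge1). \label{eq:drop}
\end{align}
In particular, $E_t$ is non-increasing.
\end{lemma}

\begin{proof}
Both $Y-f_t$ and $Y-f^\star$ are orthogonal to $V_t$, and their difference is $r_t$. Since $Y-f^\star\perp r_t$, Pythagoras gives $E_t=\norm{r_t}^2$. This equals $\ip{r_t}{f^\star}$ because $r_t\perp f_t$. Finally, $r_{t-1}-r_t=f_t-f_{t-1}$ lies in $V_t$ and so is orthogonal to $r_t$, which gives \eqref{eq:drop}.
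\end{proof}

\subsection{Classification Setup and Facts}

This subsection is needed only in Section~\ref{sec:classification}. Let $Y\in\{0,1\}$, $\phi(a)=\log(1+e^a)$, $\sigma=\phi'$, and $\cL(z)=\E[\phi(z)-Yz]$. The function $\phi$ is strictly convex. Each agent now outputs the minimizer of $\cL$ over its input space, and $z_\star$ is the minimizer over $H$. We put $z_0=0$. The following facts also appear in \cite{BHH26a}.

\begin{lemma}
\label{lem:bce}
If $z$ minimizes $\cL$ over a subspace $V\subseteq H$, then $Y-\sigma(z)\perp V$, and
\[
  \cL(u)-\cL(z)\ge2\norm{\sigma(u)-\sigma(z)}^2\qquad\text{for all }u\in V.
\]
\end{lemma}

\begin{proof}
The derivative of $\cL$ at $z$ in a direction $v\in V$ is $\ip{\sigma(z)-Y}{v}$, and it must vanish. Hence
\[
  \cL(u)-\cL(z)=\E\bigl[\phi(u)-\phi(z)-\sigma(z)(u-z)\bigr].
\]
The integrand equals $p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$ for $p=\sigma(z)$ and $q=\sigma(u)$. By Pinsker's inequality, this is at least $2(p-q)^2$.
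\end{proof}

\section{Regression Upper Bound}
\label{sec:upper}

\regUpper*

\begin{proof}
Put $K=A^\star M_X$, so that $E_0=\norm{f^\star}^2\le K^2$. We may assume $E_D>0$. Then $K$ and all of $E_0,\dots,E_D$ are positive.

Fix $0\le t\le D-M$. Each feature $x_\ell$ is seen by some $A_j$ with $t<j\le t+M$. By \eqref{eq:orth}, Cauchy--Schwarz, and \eqref{eq:drop},
\[
  |\ip{r_t}{x_\ell}|
  =|\ip{r_t-r_j}{x_\ell}|
  \le M_X\sum_{i=t+1}^{t+M}\norm{r_i-r_{i-1}}
  \le M_X\sqrt{M(E_t-E_{t+M})}.
\]
Expanding $f^\star=\sum_\ell w_\ell x_\ell$ in \eqref{eq:error} now gives $E_t^2\le K^2M(E_t-E_{t+M})$. Therefore
\[
  \frac1{E_{t+M}}-\frac1{E_t}\ge\frac{E_t-E_{t+M}}{E_t^2}\ge\frac1{K^2M}.
\]
Summing over the first $\lfloor D/M\rfloor$ disjoint blocks and using monotonicity,
\[
  \frac1{E_D}\ge\frac{M+\lfloor D/M\rfloor}{K^2M}\ge\frac{\max\{1,D/M^2\}}{K^2}.\qedhere
\]
\end{proof}

\section{Regression Lower Bound}
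\label{sec:lower}

\subsection{The Path}

Fix $M\ge4$ and $D\ge M^2$, and set
\[
  m=\lfloor M/2\rfloor\ge\frac{2M}5,
  \qquad
  \rho=\frac{m}{4\sqrt D}\le\frac18.
\]
Let $Y,Z,W$ be independent standard Gaussians, with $Y$ the label. Let $k_t$ be the distance from $t-2$ to the nearest multiple of $M$. This sequence moves back and forth between $0$ and $m$ in steps of size at most one. For example, when $M=6$ it repeats $1,0,1,2,3,2$. Let $\epsilon_t=1$ if $t\equiv1\pmod M$, and $\epsilon_t=0$ otherwise.

The network is the path $A_1\to\dots\to A_D$, and $A_t$ sees the single feature
\begin{equation}
  \label{eq:features}
  x_t=Z+\frac{k_tY+\epsilon_t\,\rho W}{m}.
\end{equation}
The sequence $x_t$ has period $M$. So the raw features are $x_1,\dots,x_M$, and the path is $M$-covered. Three of the features have a special role:
\[
  x_1=Z+\frac{Y+\rho W}{m},\qquad x_2=Z,\qquad x_{m+2}=Z+Y.
\]
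Thus $f^\star=Y=x_{m+2}-x_2$ and $r_t=Y-f_t$. Also $\norm{x_t}^2\le2$ for every $t$. This holds for $x_1$ because $m\ge2$, and for the other features because $k_t\le m$.

\subsection{The Error Along the Path}

\regLower*

\begin{proof}
Only the bound on $E_D$ remains to be shown.

\emph{The first two agents.}
Since $\ip Y{x_1}\ne0$, the prediction $f_1$ is a nonzero multiple of $x_1$. Hence $V_2=\spn\{Z,\,Y+\rho W\}$, which gives $f_2=(Y+\rho W)/(1+\rho^2)$ and $E_2=\rho^2/(1+\rho^2)$. By monotonicity and \eqref{eq:error},
\begin{equation}
  \label{eq:warm}
  \ip{r_t}{Y}=\norm{r_t}^2\le\rho^2\qquad\text{for all }t\ge2.
\end{equation}

\emph{One later agent.}
Fix $2\le t<D$, and write $x_{t+1}=cf_t+v$ with $v\perp f_t$. Since $\norm{f_t}\ge1-\rho\ge7/8$, we have $|c|\le\norm{x_{t+1}}/\norm{f_t}\le2$. Using $f_t=Y-r_t$ and $Y\perp Z$,
\[
  \norm v\ge\ip vZ=1+c\ip{r_t}{Z}\ge1-2\rho\ge\frac34.
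\]
By \eqref{eq:orth}, $r_t$ is orthogonal to both $f_t$ and $x_t$. So \eqref{eq:features} and \eqref{eq:warm} give
\[
  |\ip{r_t}{v}|
  =|\ip{r_t}{x_{t+1}-x_t}|
  \le\frac{|\ip{r_t}{Y}|+\rho\,|\ip{r_t}{W}|}{m}
  \le\frac{2\rho^2}{m}.
\]
Agent $A_{t+1}$ projects $Y=f_t+r_t$ onto the span of the orthogonal vectors $f_t$ and $v$. Thus $f_{t+1}-f_t$ is the projection of $r_t$ onto $v$, and by \eqref{eq:drop},
\[
  E_t-E_{t+1}=\frac{\ip{r_t}{v}^2}{\norm v^2}\le\frac{64\rho^4}{9m^2}=\frac{4\rho^2}{9D}.
\]

\emph{The whole path.}
Adding these fewer than $D$ drops,
\[
  E_D\ge\frac{\rho^2}{1+\rho^2}-\frac{4\rho^2}9
  \ge\Bigl(\frac{64}{65}-\frac49\Bigr)\rho^2
  \ge\frac{\rho^2}2
  =\frac{m^2}{32D}
  \ge\frac{M^2}{200D}.\qedhere
\]
\end{proof}

\section{Classification Results}
\label{sec:classification}

\subsection{Upper Bound}

\clsUpper*

\begin{proof}
Put $\cE_t=\cL(z_t)-\cL(z_\star)$, and in this proof let $r_t=\sigma(z_\star)-\sigma(z_t)$. We check that
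\[
  r_t\perp V_t,\qquad
  \norm{r_t-r_{t-1}}^2\le\cE_{t-1}-\cE_t,\qquad
  \cE_t\le\ip{r_t}{z_\star},\qquad
  \cE_0\le\norm{z_\star}^2.
\]
Lemma~\ref{lem:bce} gives $Y-\sigma(z_t)\perp V_t$ and $Y-\sigma(z_\star)\perp H$, and hence the first relation. The second is the inequality of that lemma with $z=z_t$ and $u=z_{t-1}$. For the third, convexity and the same two orthogonality relations give
\[
  \cE_t\le\ip{Y-\sigma(z_t)}{z_\star-z_t}=\ip{Y-\sigma(z_t)}{z_\star}=\ip{r_t}{z_\star}.
\]
The fourth follows from the third at $t=0$, since $|r_0|=|\sigma(z_\star)-\sigma(0)|\le|z_\star|$.

These four relations are all that the proof of Theorem~\ref{thm:upper} uses about the protocol. That proof therefore applies with $\cE_t$ and $z_\star$ in place of $E_t$ and $f^\star$.
\end{proof}

\subsection{Gaussian Transfer}

Stein's identity \cite{Ste81}, which is Gaussian integration by parts, states that $\E[g(u)v]=\E[g'(u)]\,\E[uv]$ whenever $(u,v)$ is centered and jointly Gaussian and $g$ has a bounded continuous derivative. We apply it with $g=\sigma$, and write $\gamma(u)=\E[\sigma'(u)]>0$.

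\begin{lemma}
\label{lem:transfer}
Let the features be centered and jointly Gaussian, let $G\in H$, and let $\Pr(Y=1\mid x)=\sigma(G)$. Then all BCE minimizers are attained, and $z_\star=G$. Consider any agent of a DAG. Let $z$ be its logit, and let $f$ be its prediction when the same network runs least squares with label $G$. Then $z$ is a positive multiple of $f$, and
\[
  \cL(z)-\cL(G)\ge2\gamma(G)^2\,\norm{G-f}^2.
\]
\end{lemma}

\begin{proof}
For $u\in H$ we have $\cL(u)=\E[\sigma(G)\phi(-u)+\sigma(-G)\phi(u)]\ge\E[\sigma(-|G|)\,|u|]$. The right side is a norm on the finite-dimensional space $H$, so the continuous function $\cL$ attains its minimum on every subspace. Since $Y-\sigma(G)\perp H$, convexity gives $z_\star=G$.

We argue by induction in topological order. The logits of the agent's parents are positive multiples of their least-squares predictions, so the agent has the same input space $V$ in both protocols. By Stein's identity,
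\begin{equation}
  \label{eq:stein}
  \ip{\sigma(G)-\sigma(z)}{v}=\ip{\gamma(G)G-\gamma(z)z}{v}\qquad\text{for all }v\in H.
\end{equation}
For $v\in V$, the left side equals $\ip{Y-\sigma(z)}{v}$, which is zero by Lemma~\ref{lem:bce}. So $\gamma(z)z$ is the projection of $\gamma(G)G$ onto $V$. That is, $\gamma(z)z=\gamma(G)f$, which completes the induction.

Now take $v=G-f$ in \eqref{eq:stein}. The right side becomes $\gamma(G)\norm{G-f}^2$, so Cauchy--Schwarz gives $\norm{\sigma(G)-\sigma(z)}\ge\gamma(G)\norm{G-f}$. Lemma~\ref{lem:bce}, applied to the minimizer $G$ over $H$, turns this into the stated bound.
\end{proof}

\subsection{Lower Bound}

\clsLower*

\begin{proof}
We have $\sigma'(a)=\frac14(1-\tanh^2(a/2))\ge\frac14(1-a^2/4)$ and $\E[G^2]=1$. Hence $\gamma(G)\ge3/16$ and $2\gamma(G)^2\ge1/16$. By Lemma~\ref{lem:transfer} and Theorem~\ref{thm:lower},
\[
  \cL(z_t)-\cL(G)\ge\frac{E_t}{16}\ge\frac{E_D}{16}\ge\frac{M^2}{3200D}.\qedhere
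\]
\end{proof}

\end{document}
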